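# $\tilde O(N^2)$ Antisymmetry Without Giving Up the Slater Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

The $O(N^3)$ cost of the Slater determinant is the asymptotic bottleneck of variational Monte Carlo (VMC) for $N$ electrons. Pairwise and sorting constructions avoid this cost, but they discard the mean-field nodes. Localized orbitals keep the nodes, but they rely on the system being insulating. In this paper, we prove that neither compromise is necessary. For every local one-electron Hamiltonian at fixed density, metals included, the occupied orbitals can be rotated and then perturbed by at most $\eta$ so that their supports form a tree. In three dimensions the determinant, its gradient and its Laplacian then cost $N^2\,\mathrm{polylog}(N/\eta)$ operations. So does a full Metropolis sweep from any configuration that is nonsingular at precision $\eta$. In two dimensions the exponent is $3/2$. No band gap, crystalline order or fast matrix multiplication is needed. We also show that exact continuous universality can be added for $O(N\log N)$ operations, which is optimal among fixed antisymmetric factors and improves on the previous $\tilde O(N^2)$.

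## 1 Introduction

Quantum Monte Carlo is among the most accurate methods for many-electron systems (Foulkes et al., 2001). Its trial wavefunctions, from the Slater–Jastrow form to FermiNet (Pfau et al., 2020) and PauliNet (Hermann et al., 2020), obtain antisymmetry from a determinant. Evaluating the determinant costs $O(N^3)$, as does a sweep that attempts to move each electron once (Ceperley et al., 1977).

One response is to remove the determinant. Following Han et al. (2019), Pang et al. (2022) replace it with an $O(N^2)$ product over pairs. Richter-Powell et al. (2023) point out that a single continuous product of this kind has too many nodal cells, and propose sorting instead. Ye et al. (2024) represent every continuous antisymmetric function with $dN+1$ fixed products, at total cost $O(N^2\log^2N)$; see also Fu (2026). Carleo and Rossi (2026) prove that one complex product suffices for approximation in the energy norm. These universality theorems leave a network to build the physical nodes, and they do not bound the cost of doing so. Even for non-interacting electrons, the coefficients constructed in their proofs contain the Slater determinant that was removed.

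A second response is to make the determinant sparse by localizing the orbitals (Williamson et al., 2001; Alfè and Gillan, 2004). With iterative solvers, Ahuja et al. (2011) observe roughly $O(N^2)$ cost per sweep for insulators. They also explain why metals are excluded: no rotation localizes all the orbitals, and truncating them can turn the metal into an insulator. To our knowledge, no general bound better than dense linear algebra has been available for metals.

In this paper, we show that the orbitals of a metal can be localized almost completely, provided that all length scales are used. A cube of side $R$ needs only $R^{d-1}\,\mathrm{polylog}(N/\eta)$ orbitals beyond those that fit inside its subcubes (Theorem 1). This gives the following costs at fixed density (Theorem 2).

| Task | Dense | This paper, $d=3$ | This paper, $d=2$ |
|---|---|---|---|
| Signed determinant, gradient and Laplacian | $O(N^3)$ | $\tilde O(N^2)$ | $\tilde O(N^{3/2})$ |
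| Sweep of $N$ one-electron moves | $O(N^3)$ | $\tilde O(N^2)$ | $\tilde O(N^{3/2})$ |

The new determinant is exactly antisymmetric. Its entries differ from those of a true Slater matrix by at most $\eta$ at every configuration, which is the kind of error that rounding already introduces. For a class of correlated wavefunctions, we prove that the total interacting energy is preserved to any inverse-polynomial accuracy (Corollary 1). Finally, we show that the cost of continuous universality is $\Theta(N\log N)$ (Theorem 3).

Several ingredients have precedents. The same exponents are known for computing the density in density functional theory, by pole expansion and selected inversion (Lin et al., 2013). Like our elimination order, that method rests on nested dissection (George, 1973). Low-rank off-diagonal structure has been used for spectral projectors of discretized or banded operators (Beylkin et al., 1999; Kressner and Šušnjara, 2017) and for nonuniform Fourier matrices (Wilber et al., 2025). Fishman and White (2015) compress lattice Gaussian states by extracting locally occupied modes. Logarithmically enhanced area laws are known for the free gas and its compactly supported perturbations (Leschke et al., 2014; Müller and Schulte, 2020). Our contribution is a basis of nested, compactly supported orbitals for rough potentials in the continuum, with logarithmic dependence on the accuracy, and the Monte Carlo algorithms it permits.

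## 2 Preliminary

Let $d\in\{2,3\}$ and $\Lambda=(\mathbb R/L\mathbb Z)^d$ with $L\ge2$. A configuration is $x=(x_1,\dots,x_N)\in\Lambda^N$, where $N\le\rho L^d$. We treat one spin species, since each species has its own determinant. Functions are real, distances in $\Lambda$ use the maximum norm, and $\|\cdot\|$ is the $L^2$ norm or the operator norm.

The orbitals come from a one-electron Hamiltonian
$$h=-\Delta+V,\qquad \|V\|_{L^2(Q)}\le v\ \text{ for every unit cube }Q,$$
with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. This covers the electron gas and all bounded potentials, ordered or disordered. For $d=3$ it also covers local Kohn–Sham potentials with a bounded density of screened Coulomb singularities. The letter $C$ denotes constants that depend only on $d,\rho,v$.

The Sobolev inequalities on unit cubes show that $V$ is infinitesimally bounded relative to $\Delta$, as an operator and as a form, uniformly in $L$. After adding a constant to $V$, we therefore have
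$$1-\tfrac12\Delta\le h\le C(1-\Delta),\qquad C^{-1}\|u\|_{H^2}\le\|hu\|\le C\|u\|_{H^2},\qquad \|u\|_\infty\le C\|u\|_{H^2}. \tag{1}$$
By the min–max principle, $E:=\lambda_N+1\le C$. Let $\Pi=\mathbf 1(h\le E)$. Every $u\in\operatorname{ran}\Pi$ satisfies $\|u\|_\infty\le C\|u\|$, so the kernel of $\Pi$ is bounded by $C$ on the diagonal. Hence, for measurable $S\subset\Lambda$,
$$\operatorname{tr}(\mathbf 1_S\Pi)\le C|S|,\qquad M:=\operatorname{rank}\Pi\le CL^d. \tag{2}$$

Fix an accuracy $\eta\in(0,\tfrac12)$ and put
$$\epsilon=(\eta/L)^{C_0},\qquad \ell=\lceil\log_2(1/\epsilon)\rceil .$$
The proofs impose finitely many conditions of the form $CL^a\epsilon^c\le\eta$, with $C,a,c>0$ independent of $C_0$. We choose $C_0=C_0(d,\rho,v)$ so large that all of them hold and $\ell\ge10$.

We count real arithmetic operations and comparisons. Evaluating one orbital or its derivatives at one point counts as $O(1)$, the usual convention for tabulated orbitals. The notation $\tilde O$ hides powers of $\log(L/\eta)$, and costs in terms of $N$ refer to $N\asymp L^d$.

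## 3 $\tilde O(N^2)$ Slater Determinants

We subdivide $\Lambda$ dyadically. The root is $\Lambda$, and the *boxes* of level $t$ are half-open cubes of side $L_t=2^{-t}L$. We stop at the first level with $L_t<2\ell$.

We call $\tilde\phi_1,\dots,\tilde\phi_N$ **tree orbitals of width $b$** if each index $i$ is assigned to a box $B(i)$ such that:

- $\tilde\phi_i$ vanishes at all points within distance $1$ of $\Lambda\setminus B(i)$;
- each box of level $t$ is assigned at most $b_t:=b\,2^{-(d-1)t}$ indices.

The **tree wavefunction Ansatz** is
$$\psi_{\rm tree}(x)=\det\tilde A(x),\qquad \tilde A(x)=[\tilde\phi_i(x_j)].$$
For a box $B$, let $I_B$ be the set of indices assigned to $B$ or its descendants. Let $\mathcal A_B$ be the set of indices assigned to its strict ancestors.

### 3.1 Few Orbitals Cross a Boundary

We first show that low-energy functions have few degrees of freedom near a surface. For a cube $Q\subset\Lambda$ of side $R<L$, let $S_r$ be the set of points within distance $r$ of $\partial Q$. The proof adapts the iteration of Bebendorf and Hackbusch (2003).

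**Lemma 1.** (Boundary layer) *For every integer $n\ge1$, $\operatorname{ran}\Pi$ has a subspace of codimension at most $Cn^2(R+n)^{d-1}$ on which $\|u\|_{H^1(S_1)}\le C2^{-n}\|u\|$.*

*Proof.* For Lipschitz $\zeta$ and $w\in H^2$, we have the form identity $\langle\zeta w,h\zeta w\rangle=\langle\zeta^2w,hw\rangle+\|w\nabla\zeta\|^2$. Take $\zeta$ equal to $1$ on $S_r$ and supported in $S_{r+1}$. Then (1) gives
$$\|w\|_{H^1(S_r)}\le C\big(\|w\|_{L^2(S_{r+1})}+\|hw\|_{L^2(S_{r+1})}\big). \tag{3}$$
Partition $\Lambda$ into congruent cubic cells of side $a\in[a_0/2,a_0]$, where the constant $a_0\le1$ is chosen below. If $w$ has mean zero on every cell meeting $S_{r+1}$, Poincaré's inequality gives
$$\|w\|_{L^2(S_{r+1})}\le a\|w\|_{H^1(S_{r+2})}. \tag{4}$$

Require that $u,hu,\dots,h^nu$ have mean zero on every cell meeting $S_{2n}$. These are at most $(n+1)|S_{2n+1}|a^{-d}\le Ca^{-d}n^2(R+n)^{d-1}$ linear conditions on $u\in\operatorname{ran}\Pi$. For such $u$, put
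$$m_r=\max_{0\le k\le r}E^{-k}\|h^ku\|_{H^1(S_{2r+1})}.$$
By (3) and (4), $m_r\le Ca(1+E)\,m_{r+1}$ for $0\le r<n$. Choose $a_0$ so that this factor is at most $\frac12$. Since $m_n\le C\|u\|$, we get $m_0\le C2^{-n}\|u\|$. ∎

Next we pass to a sharp Fermi level. Call $\mu\in[0,E]$ *admissible* if its distance from the spectrum of $h$ is at least $\epsilon$. We use the standard rational iteration for Sylvester equations (see Beckermann and Townsend, 2017), in which this tiny distance costs only a logarithm.

**Lemma 2.** (Area law) *Let $P=\mathbf 1(\mu'<h<\mu)$ with $\mu',\mu$ admissible, and let $Q$ be a cube of side $R\in[\ell/2,L)$. Then $T=P\mathbf 1_QP$ has at most $CR^{d-1}\ell^4$ eigenvalues in $[\epsilon,1-\epsilon]$. Consequently, the number of its eigenvalues that exceed $1-\epsilon$ and the number that are at least $\epsilon$ are both within $CR^{d-1}\ell^4$ of $\operatorname{tr}(\mathbf 1_QP)$.*

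*Proof.* Call an operator *thin* if it is within $C\epsilon^2$ of an operator of rank at most $CR^{d-1}\ell^4$. Let $\chi$ be a mollification of $\mathbf 1_Q$ that equals $\mathbf 1_Q$ outside $S_1$, with $0\le\chi\le1$ and $\|\chi\|_{C^2}\le C$. By Lemma 1 with $n=4\ell$, both
$$(\chi-\mathbf 1_Q)\Pi\qquad\text{and}\qquad [h,\chi]\Pi=-(2\nabla\chi\cdot\nabla+\Delta\chi)\Pi \tag{5}$$
are within $C\epsilon^4$ of operators of rank at most $CR^{d-1}\ell^2$.

Let $P_\mu=\mathbf 1(h<\mu)$ and $X=(1-P_\mu)\chi P_\mu$. Let $G_+$ be $h-\mu$ on $\operatorname{ran}(1-P_\mu)$, and let $G_-$ be $\mu-h$ on $\operatorname{ran}P_\mu$. Then $G_+\ge\epsilon$, $\epsilon\le G_-\le E$, and
$$G_+X+XG_-=Y:=(1-P_\mu)[h,\chi]P_\mu .$$
For $s>0$, put $c_s(z)=(z-s)/(z+s)$. Since $(G_++s)X(G_-+s)-(G_+-s)X(G_--s)=2sY$, we have
$$X=c_s(G_+)\,X\,c_s(G_-)+2s\,(G_++s)^{-1}Y(G_-+s)^{-1}. \tag{6}$$
Note that $|c_s|\le1$ on $(0,\infty)$ and $|c_s|\le\frac13$ on $[s,2s]$.

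Substitute (6) into its own first term repeatedly, using each shift $s=2^k\epsilon$ with $0\le k\le\log_2(E/\epsilon)$ exactly $2\ell$ times. If $r$ is the product of all the functions $c_s$ used, we obtain
$$X=r(G_+)Xr(G_-)+\sum_{k=1}^{m}D_kYD_k',\qquad m\le C\ell^2,\quad \|D_k\|\,\|D'_k\|\le2/\epsilon .$$
The intervals $[s,2s]$ cover $[\epsilon,E]$, so the first term has norm at most $3^{-2\ell}\le\epsilon^2$. Replace $Y$ by its low-rank approximation from (5). This changes the sum by at most $C\ell^2\epsilon^3\le C\epsilon^2$ and leaves rank at most $CR^{d-1}\ell^4$. Thus $X$ is thin.

By (5), $X'=(1-P_\mu)\mathbf 1_QP_\mu$ is thin, and so is $[\mathbf 1_Q,P_\mu]=X'-X'^*$. The same holds for $\mu'$. Hence $[\mathbf 1_Q,P]$ is thin, and so is
$$T-T^2=P\mathbf 1_Q(1-P)[\mathbf 1_Q,P].$$
Each eigenvalue of $T$ in $[\epsilon,1-\epsilon]$ gives an eigenvalue of $T-T^2$ that is at least $\epsilon/2>C\epsilon^2$. This proves the first claim. The second follows because $0\le T\le1$ and $\epsilon\operatorname{rank}T\le\epsilon M\le1$. ∎

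The last lemma lets us cut off small tails without disturbing point values or kinetic energies.

**Lemma 3.** (Cutoff) *Let $u\in\operatorname{ran}\Pi$ with $\|u\|\le1$, and let $\zeta$ be smooth with $\|\zeta\|_{C^2}\le C$. If $\|u\|_{L^2(\operatorname{supp}\zeta)}\le\alpha\le1$, then $\|\zeta u\|_{H^2}\le C\sqrt\alpha$.*

*Proof.* By (1), it suffices to bound $h(\zeta u)=\zeta hu-2\nabla\zeta\cdot\nabla u-(\Delta\zeta)u$. The last term has norm at most $C\alpha$. Both $u$ and $hu$ have $H^2$ norm at most $C$. Therefore, for each coordinate $a$,
$$\|\zeta hu\|^2=\langle h(\zeta^2hu),u\rangle\le C\alpha,\qquad \|\partial_a\zeta\,\partial_au\|^2=-\big\langle\partial_a\big((\partial_a\zeta)^2\partial_au\big),u\big\rangle\le C\alpha ,$$
because the left entry of each inner product is supported in $\operatorname{supp}\zeta$. ∎

### 3.2 Achieving the Ground State with Tree Orbitals

**Theorem 1.** (Tree orbitals) *There exist orthonormal $\phi_1,\dots,\phi_N\in\operatorname{ran}\Pi$ and tree orbitals $\tilde\phi_1,\dots,\tilde\phi_N$ of width $b=CL^{d-1}\ell^4$ with the following properties.*

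*(a) If $\lambda_{N+1}-\lambda_N\ge\eta$, then $\psi_{\rm single}=\det[\phi_i(x_j)]$ is exactly the fermionic ground state of $\sum_jh_j$. In every case, its total energy is within $2N\eta$ of the ground-state energy.*

*(b) For all $i$, $\|\tilde\phi_i-\phi_i\|_{H^2}+\|\tilde\phi_i-\phi_i\|_\infty\le\eta$.*

*(c) If the smallest singular value of $\tilde A(x)$ exceeds $\eta$, then at most $|I_B|+b_t$ electrons lie within distance $1$ of any box $B$ of level $t$.*

The condition in (a) does not ask for an insulator, since $\eta$ may be any inverse power of $L$. For example, a closed shell of the electron gas has $\lambda_{N+1}-\lambda_N\ge4\pi^2/L^2$.

*Proof.* **Step 1: spectral windows.** The spectrum cuts each of $(\lambda_N-\eta,\lambda_N)$ and $(\lambda_N,\lambda_N+\eta)$ into at most $M+1$ intervals. Let $\mu_-$ and $\mu_+$ be the midpoints of the longest ones. They are admissible because $\eta/(2M+2)\ge\epsilon$, and $0$ is admissible because $h\ge1$. Put
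$$P^{(1)}=\mathbf 1(0<h<\mu_-),\qquad P^{(2)}=\mathbf 1(\mu_-<h<\mu_+).$$
Then $\operatorname{rank}P^{(1)}<N\le\operatorname{rank}P^{(1)}+\operatorname{rank}P^{(2)}$.

**Step 2: a nested basis of each window.** Let $P$ be either projector, and write $\beta_t=L_t^{d-1}\ell^4$ and $\nu_B=\operatorname{tr}(\mathbf 1_BP)$. For a box $B$ of level $t\ge1$, let $B^\circ$ and $B^\bullet$ be the concentric cubes of sides $L_t-4$ and $L_t+4$. For the root, let $B^\circ=\Lambda$.

Let $U_B$ be the span of the eigenvectors of $P\mathbf 1_{B^\circ}P$ with eigenvalue above $1-\epsilon$, and let $n_B=\dim U_B$. By Lemma 2, (2) and the definition of $U_B$,
$$|n_B-\nu_B|\le C\beta_t,\qquad \|\mathbf 1_{\Lambda\setminus B^\circ}u\|\le\sqrt\epsilon\,\|u\|\quad(u\in U_B). \tag{7}$$
At the root, $n_B=\nu_B=\operatorname{rank}P$.

We choose vectors from the leaves upward. Suppose $m_B$ vectors have been chosen at the strict descendants of $B$. At $B$, choose $k_B=\max(0,n_B-m_B)$ orthonormal vectors in $U_B$ that are orthogonal to all of them. Counting dimensions shows that this is possible.

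The subtree of $B$ now holds at least $n_B$ vectors. For an internal box with children $B'$, it follows that $m_B\ge\sum_{B'}n_{B'}$. Since $\nu_B=\sum_{B'}\nu_{B'}$, the volume terms cancel, and (7) gives
$$k_B\le\max\Big(0,\;n_B-\sum_{B'}n_{B'}\Big)\le C\beta_t .$$
At a leaf, $k_B=n_B\le2\nu_B\le CL_t^d\le C\beta_t$, because $L_t<2\ell$.

Distinct vectors chosen at equal or nested boxes are orthogonal. Vectors chosen at disjoint boxes have inner product at most $2\sqrt\epsilon$ in absolute value, by (7). So any collection of at most $M+1$ chosen vectors has Gram matrix within $2M\sqrt\epsilon\le\frac12$ of the identity, and is linearly independent. Hence at most $\operatorname{rank}P$ vectors are chosen in total. The rule at the root ensures that at least this many are chosen, so they form a basis of $\operatorname{ran}P$.

**Step 3: proof of (a) and (b).** Keep the whole basis for $P^{(1)}$, and any $N-\operatorname{rank}P^{(1)}$ vectors of the basis for $P^{(2)}$. Call the kept vectors $u_1,\dots,u_N$. Let $\Gamma$ be their Gram matrix, and let $B(i)$ be the box at which $u_i$ was chosen.

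For each box, take a smooth $\chi_B$ with $\|\chi_B\|_{C^2}\le C$ that equals $1$ on $B^\circ$ and vanishes within distance $1$ of $\Lambda\setminus B$. Define
$$\phi_i=\sum_k(\Gamma^{-1/2})_{ik}u_k,\qquad \tilde\phi_i=\chi_{B(i)}u_i .$$
The $\phi_i$ are orthonormal, and the $\tilde\phi_i$ are tree orbitals of width $CL^{d-1}\ell^4$.

The span of the $\phi_i$ contains $\operatorname{ran}P^{(1)}$ and lies in $\operatorname{ran}(P^{(1)}+P^{(2)})$. Since $\mu_+-\mu_-\le2\eta$, the energy bound follows. If $\lambda_{N+1}\ge\lambda_N+\eta$, then $\operatorname{ran}(P^{(1)}+P^{(2)})$ is exactly the span of the first $N$ eigenfunctions. This proves (a).

We have $\|\phi_i-u_i\|\le\|\Gamma^{1/2}-1\|\le2M\sqrt\epsilon$. This difference lies in $\operatorname{ran}\Pi$, so its $H^2$ norm is at most $CM\sqrt\epsilon$. Lemma 3 with $\zeta=1-\chi_{B(i)}$ gives $\|u_i-\tilde\phi_i\|_{H^2}\le C\epsilon^{1/4}$. Together with (1), this proves (b).

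**Step 4: proof of (c).** The claim is trivial for the root, so fix a box $B$ of level $t\ge1$. We show that the orbitals of its ancestors have low numerical rank near $B$.

Fix one of the two projectors $P$, and consider all the vectors chosen for it in Step 2. Let $\mathcal D$ be the span of those in the subtree of $B$, and let $\mathcal U$ be the span of those at strict ancestors. Then $\mathcal U\perp\mathcal D$ and $\dim\mathcal D\ge n_B$. By (7) and the Gram matrix bound,
$$\|\mathbf 1_{\Lambda\setminus B}w\|\le\tau\|w\|\quad(w\in\mathcal D),\qquad \tau:=\sqrt{2M\epsilon}.$$
Diagonalize the form $q(u)=\|\mathbf 1_{B^\bullet}u\|^2$ on $\mathcal U$. This splits $\mathcal U=\mathcal U_0\oplus\mathcal U_1$, with $q(u)\le\sqrt\epsilon\|u\|^2$ on $\mathcal U_0$ and the reverse inequality on $\mathcal U_1$.

For $u\in\mathcal U_1$ and $w\in\mathcal D$, orthogonality gives $\langle u,\mathbf 1_{B^\bullet}w\rangle=-\langle u,\mathbf 1_{\Lambda\setminus B^\bullet}w\rangle$. Hence
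$$\begin{aligned}q(u+w)&\ge\sqrt\epsilon\|u\|^2-2\tau\|u\|\|w\|+(1-\tau^2)\|w\|^2\\&\ge(\sqrt\epsilon-2\tau^2)\|u\|^2+(\tfrac12-\tau^2)\|w\|^2\ \ge\ \epsilon\|u+w\|^2 .\end{aligned}$$
So $P\mathbf 1_{B^\bullet}P$ has at least $\dim\mathcal U_1+n_B$ eigenvalues that are at least $\epsilon$. Lemma 2, (2) and (7) now give $\dim\mathcal U_1\le C\beta_t$. On the other hand, Lemma 3 and (1) show that every $u\in\mathcal U_0$ satisfies $|u(y)|\le C\epsilon^{1/8}\|u\|$ for $y$ within distance $1$ of $B$.

Combining the two projectors, we find a subspace of $\mathbb R^{\mathcal A_B}$ of codimension at most $C\beta_t$ on which, for all such $y$,
$$\Big|\sum_{i\in\mathcal A_B}\alpha_i\tilde\phi_i(y)\Big|\le C\big(\epsilon^{1/8}+\sqrt N\epsilon^{1/4}\big)|\alpha|\le\frac{\eta}{\sqrt N}|\alpha| .$$
Let $J$ be the set of electrons within distance $1$ of $B$. The columns $J$ of $\tilde A$ vanish outside the rows $I_B\cup\mathcal A_B$. They therefore form a matrix within $\eta$ of one of rank at most $|I_B|+C\beta_t$. If $|J|$ exceeded this number, $\tilde A$ would have a singular value at most $\eta$. Enlarging the constant in $b$ proves (c). ∎

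The construction is linear algebra on the overlap matrices of the low eigenfunctions over the cubes $B^\circ$. It takes polynomial time and is done once, before sampling.

### 3.3 Evaluation and Monte Carlo Sweeps

In a *sweep*, we draw proposals $x'_j=x_j+\xi_j$, where the $\xi_j$ are independent, symmetrically distributed, and satisfy $|\xi_j|_\infty\le1$. We then visit every electron once. At each visit we compute the determinant ratio for its move, given all earlier decisions, and accept or reject by the Metropolis rule.

We visit the electrons in depth-first order of the leaves containing the midpoints $x_j+\xi_j/2$, breaking ties by index. An accepted move is the involution $(x_j,\xi_j)\mapsto(x_j+\xi_j,-\xi_j)$, which fixes the midpoint and hence the order. Each step therefore preserves the joint law of $(x,\xi)$ conditioned on the midpoints, and the sweep preserves the target distribution.

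**Theorem 2.** (Computational complexity) *Take the orbitals of Theorem 1. Let $\mathcal T=b^3=\tilde O(N^2)$ if $d=3$, and $\mathcal T=b^3\log L=\tilde O(N^{3/2})$ if $d=2$.*

*(a) For every $x$, $\psi_{\rm tree}(x)$ can be computed exactly in $O(\mathcal T)$ operations. Where it is nonzero, so can all $\nabla_j\psi_{\rm tree}$ and $\Delta_j\psi_{\rm tree}$, provided the orbital derivatives exist there.*

*(b) If the smallest singular value of $\tilde A(x)$ exceeds $\eta$, a sweep from $x$ can be performed in $O(\mathcal T)$ operations, with all determinant ratios exact.*

*Proof.* (a) Attach column $j$ to the leaf containing $x_j$. Its nonzero entries lie in rows assigned to the path from that leaf to the root. There are at most $\sum_tb_t\le2b$ such rows. Forming the matrix costs $O(Nb)$, which is $O(\mathcal T)$ because $N\le\rho L^d\le Cb^2$.

Process the boxes level by level, starting from the leaves. A leaf receives its own columns, and an internal box receives the columns left over by its children. For each row assigned to the box $B$:

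1. choose a received, unused column whose entry in this row has the largest modulus;
2. clear this row in the other received, unused columns by column operations;
3. retire the chosen column as a pivot.

By induction, the columns that $B$ receives vanish outside the rows of $B$ and its ancestors, and all other unused columns vanish in the rows of $B$. So if no nonzero pivot exists, the determinant is zero. Otherwise it is the product of the pivots times the sign of the pivot permutation. Let $F_B$ be the matrix of columns left over by $B$, restricted to the rows $\mathcal A_B$.

If a box of level $t$ receives $c_B$ columns, it costs $O(b_t\,c_B\,b)$. The total number of columns received at level $t$ equals the number of rows of level at most $t$. This is at most $\sum_{s\le t}2^{ds}b_s\le2^{t+1}b$. Thus level $t$ costs $O(b^32^{(2-d)t})$, and the sum over levels is $O(\mathcal T)$.

With the pivots fixed, this is a straight-line program for the determinant as a function of the permitted entries. Reverse-mode differentiation yields all first partial derivatives of such a program at a constant multiple of its cost (Baur and Strassen, 1983). These derivatives are the cofactors of the permitted entries. Finally, $\Delta_j\psi_{\rm tree}=\sum_i\operatorname{cof}_{ij}\Delta\tilde\phi_i(x_j)$ involves only these cofactors, and the same is true of $\nabla_j\psi_{\rm tree}$.

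(b) Attach column $j$ to the leaf containing its midpoint instead. If $\tilde\phi_i$ is nonzero at $x_j$ or at $x'_j$, then the midpoint lies in $B(i)$, because of the margin in the definition of tree orbitals. So the old and the proposed column are both supported on the path from this leaf to the root. Run the elimination of (a), and store every $F_B$.

Let $J_B$ be the set of columns attached inside $B$, and let $s_B=|J_B|-|I_B|$ be the number of columns of $F_B$. Theorem 1(c) gives $s_B\le b_t$, so $c_B\le2b_t$. These numbers do not change during the sweep. The current determinant stays nonzero, since a move with ratio zero is rejected.

Call an $s_B\times|\mathcal A_B|$ matrix $Z$ an *environment* of $B$ if
$$\det\tilde A=c\,\det\begin{pmatrix}\tilde A[I_B,J_B]\\ Z\,\tilde A[\mathcal A_B,J_B]\end{pmatrix} \tag{8}$$
with a constant $c\ne0$, as the columns $J_B$ vary within their permitted supports and all other columns stay fixed. The empty matrix is an environment of the root.

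Given an environment $Z$ of $B$, we construct one for a child $B'$. Let $\hat Z=\operatorname{diag}(1,Z)$, where the identity block acts on the rows assigned to $B$. This matrix has $c_B$ rows. Let $F$ be the concatenation of the current matrices $F_{B''}$ of the siblings $B''$ of $B'$.

The column operations inside each sibling commute with left multiplication by $\hat Z$. After these operations, the rows $I_{B''}$ vanish outside their pivot columns, where they form an invertible triangular block. Expanding along those rows shows that (8) is a nonzero constant times
$$\det\begin{pmatrix}\tilde A[I_{B'},J_{B'}]&0\\ \hat Z\,\tilde A[\mathcal A_{B'},J_{B'}]&\hat ZF\end{pmatrix}.$$
The current determinant is nonzero, so the $c_B\times(c_B-s_{B'})$ matrix $\hat ZF$ has full column rank. Let the $s_{B'}$ rows of $Y$ be a basis of its left null space. Complete $Y$ to an invertible matrix and apply that matrix to the lower block row. The result is block triangular, which shows that $Y\hat Z$ is an environment of $B'$. Computing it costs $O(c_B^2b+c_B^3)=O(b_t^2b)$.

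Now traverse the tree depth first:

- On entering a box, compute its environment as above.
- At a leaf, (8) is a determinant of size $c_B$. Form its old and proposed columns, and make the decisions using the usual Sherman–Morrison updates.
- On leaving a box, recompute $F_B$ from the current columns it receives.

Each box of level $t$ costs $O(b_t^2b)$. There are $2^{dt}$ of them, so level $t$ again costs $O(b^32^{(2-d)t})$. ∎

For interacting electrons, the determinant is multiplied by a symmetric factor $g$. This factor may vary by $e^{\Theta(N)}$, so $L^2$ closeness of the two determinants would not be enough. The error in Theorem 1 acts on one electron at a time, and this gives a stronger conclusion.

**Corollary 1.** (Correlated wavefunctions) *Let $g>0$ be symmetric and Lipschitz, and let $\kappa\ge1$. Assume that $|\nabla_j\log g|\le\kappa$, and that $g(x)\le\kappa g(x')$ whenever $x$ and $x'$ differ in one electron. Put $\psi=g\psi_{\rm single}$, $\tilde\psi=g\psi_{\rm tree}$ and $\theta=\kappa^2N^2\eta$. If $\theta\le1/C$, then:*

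*(a) $\|\tilde\psi-\psi\|_{H^1}\le C\theta\|\psi\|$.*

*(b) If a many-electron Hamiltonian satisfies $|\langle f,\hat Hf'\rangle|\le K_H\|f\|_{H^1}\|f'\|_{H^1}$, the variational energies of $\psi$ and $\tilde\psi$ differ by at most $CK_H\kappa^2N\theta$.*

*(c) Under the density proportional to $\tilde\psi^2$, the hypothesis of Theorem 2(b) fails with probability at most $CL^d\theta^2$.*

*Proof.* Write $D=\psi_{\rm single}$, $\tilde D=\psi_{\rm tree}$ and $\|f\|_g=\|gf\|$. A bounded operator $W$ on $L^2(\Lambda)$, acting on the variable $x_j$, has norm at most $\kappa\|W\|$ with respect to $\|\cdot\|_g$. Indeed, $g$ varies by a factor of at most $\kappa$ when the other variables are fixed.

Take $W=\sum_i|\tilde\phi_i-\phi_i\rangle\langle\phi_i|$, so that $\|W\|$ and $\|\nabla W\|$ are at most $\sqrt N\eta$. Then
$$\tilde D=\prod_k(1+W_k)D,\qquad \nabla_j\tilde D=\prod_{k\ne j}(1+W_k)\big(\nabla_jD+(\nabla W)_jD\big).$$
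In the weighted norm, each product differs from the identity by at most $(1+\kappa\sqrt N\eta)^N-1\le2\kappa N^{3/2}\eta$. Also $\nabla_jD=(\nabla\Pi)_jD$, so $\|\nabla_jD\|_g\le C\kappa\|D\|_g$. It follows that
$$\|\tilde D-D\|_g\le2\kappa N^{3/2}\eta\|D\|_g,\qquad \|\nabla_j(\tilde D-D)\|_g\le C\kappa^2N^{3/2}\eta\|D\|_g .$$
The product rule and summation over $j$ give (a). They also give $\|\psi\|_{H^1}\le C\kappa\sqrt N\|\psi\|$, and comparing the two Rayleigh quotients proves (b).

For (c), let $A=[\phi_i(x_j)]$. By Cramer's rule and orthonormality, wherever $D(x)\neq0$,
$$D(x)^2\|A^{-1}\|_F^2=\sum_j\int_\Lambda D(x_1,\dots,x_{j-1},y,x_{j+1},\dots,x_N)^2\,dy .$$
Multiplying by $g^2$ and integrating shows that the mean of $\|A^{-1}\|_F^2$ under $\psi^2$ is at most $\kappa^2NL^d$. Since $\|\tilde A-A\|\le N\eta$, failure of the hypothesis forces $\|A^{-1}\|\ge1/(2N\eta)$. By Markov's inequality, this has probability at most $4L^d\theta^2$ under $\psi^2$. Part (a) transfers the bound to $\tilde\psi^2$. ∎

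For the periodic Coulomb Hamiltonian in three dimensions at bounded charge density, $K_H$ is polynomial in $L$ by Hardy's inequality. If $\log\kappa$ is polylogarithmic in $N$, we thus obtain any inverse-polynomial accuracy in the *total* energy. The determinant work per sweep in equilibrium is $\tilde O(N^2)$ in expectation, using the dense algorithm on the exceptional set. For instance, $\kappa=O(1)$ when $\log g$ is a sum over unit cells of bounded Lipschitz network outputs, each depending only on electrons within a fixed distance of its cell.

**Connection with neural orbitals.** The elimination in Theorem 2(a) uses only the zero pattern. It therefore applies to
$$\det\big[\tilde\phi_i(q_j(x))\,\gamma_i(x_j;\{x_{\setminus j}\})\big],$$
with arbitrary equivariant backflow coordinates $q_j$ and multi-electron multipliers $\gamma_i$ as in PauliNet. Evaluating this determinant and backpropagating through it cost $O(\mathcal T)$, in addition to the networks. For $\gamma_i=1$, Theorem 1(b) also gives the pointwise bound
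$$\Big|\frac{\psi_{\rm tree}(q)}{\psi_{\rm single}(q)}-1\Big|\le\big(1+N\eta\|A(q)^{-1}\|\big)^N-1, \tag{9}$$
which needs no assumption on $g$ or on the backflow.

### 3.4 Continuous Universality at Optimal Cost

It remains to make the Ansatz universal. In this subsection, $d\ge1$ is any fixed dimension and $x\in\mathbb R^{dN}$. The torus is handled by embedding it in $\mathbb R^{2d}$. A *collision* is a configuration with $x_i=x_j$ for some $i\ne j$.

We use the normalization of Ye et al. (2024), but choose pairwise products that can be computed incrementally. Related families of weighted orderings appear in Dym et al. (2024) and Baris (2026).

**Theorem 3.** (Continuous universality) *Let $K=dN+1$. There are fixed antisymmetric functions $f_0,\dots,f_{K-1}$ with values in $[-1,1]$, continuous away from collisions, that can all be computed together in $O(N\log N)$ operations in the worst case. Every continuous antisymmetric $\Psi$ equals $\sum_kg_kf_k$, where each $g_k$ is symmetric and both $g_k$ and $g_kf_k$ are continuous. Conversely, any fixed family of antisymmetric functions with this representation property needs $\Omega(N\log N)$ operations in the algebraic computation tree model.*

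*Proof.* At collisions, set $f_k=g_k=0$. Elsewhere, let $\delta=d^{-1/2}\min_{i<j}|x_i-x_j|_2$, and for each coordinate $a$ define
$$y_{j,a}=\delta^{-1}\,\Big|(-\infty,x_{j,a}]\cap\bigcup_i[x_{i,a},x_{i,a}+\delta]\Big|\in[0,N].$$
The map $x\mapsto y$ is continuous and permutation-equivariant. Any two points $x_i,x_j$ differ by at least $\delta$ in some coordinate, and then $y_i,y_j$ differ by at least $1$ in that coordinate. Hence, for each $k$, the $N$ integer vectors $z_j^k$ with entries $\lfloor y_{j,a}+k/K\rfloor$ are distinct. Define
$$s_k=\prod_{i<j}\operatorname{sgn}(z_j^k-z_i^k),\qquad w_k=\min\Big\{1,\;2K\min_{j,a}\operatorname{dist}\big(y_{j,a}+\tfrac kK,\mathbb Z\big)\Big\},\qquad f_k=s_kw_k,$$
where the sign of a vector is that of its first nonzero entry.

The factor $s_k$ is antisymmetric, and it is locally constant where $w_k>0$. The factor $w_k$ is symmetric and continuous. So $f_k$ is antisymmetric and continuous away from collisions. Each of the $dN$ numbers $y_{j,a}$ can make $w_k<1$ for at most one $k$. Thus some $w_k$ equals $1$, and $\sum_kf_k^2\ge1$.

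Put $g_k=\Psi f_k/\sum_lf_l^2$. Then $g_k$ is symmetric and $\sum_kg_kf_k=\Psi$. Since $|g_k|\le|\Psi|$ and $\Psi$ vanishes at collisions, both $g_k$ and $g_kf_k$ are continuous everywhere.

For the cost, the closest pair is found in $O(N\log N)$ operations (Bentley and Shamos, 1976). Sorting each coordinate and accumulating $\min(1,\text{gap}/\delta)$ gives $y$. Binary search gives each $\lfloor Ky_{j,a}\rfloor$. This identifies the at most one weight $w_k$ that $y_{j,a}$ lowers, and the at most one $k$ at which $z^k_{j,a}$ increases.

The number $s_k$ is the sign of the permutation that sorts the $z_j^k$ lexicographically. Keep the pairs $(z_j,j)$ in a balanced search tree with subtree sizes, and process the at most $dN$ increments in order of $k$. Each increment moves one element from some rank $r$ to some rank $r'$. This multiplies the sign by $(-1)^{r'-r}$ and costs $O(\log N)$. We obtain all the $s_k$ in $O(N\log N)$ operations.

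For the converse, the members of such a family all vanish at collisions. They cannot all vanish at any other configuration, since some Slater determinant is nonzero there. Computing them for points on a line therefore decides whether $N$ real numbers are distinct. This requires algebraic computation trees of depth $\Omega(N\log N)$ (Ben-Or, 1983). ∎

Combining the two constructions, the Ansatz $g\,\psi_{\rm tree}+\sum_kg_kf_k$ is exactly universal with continuous symmetric coefficients. With the constant coefficients $g=1$ and $g_k=0$, it already reproduces the mean-field ground state in the sense of Theorem 1. Its antisymmetric part costs $\tilde O(N^2)$ in three dimensions.

## 4 Conclusion

Pang et al. (2022) sought quadratic-cost antisymmetry without loss of expressive power. Up to logarithms, this can be achieved while keeping the Slater determinant of any local Hamiltonian, whether metallic or insulating. The same bound covers the local kinetic energy and a Monte Carlo sweep. Universality alone is much cheaper, at $\Theta(N\log N)$.

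There are several limitations. The results are asymptotic and assume exact arithmetic. We have not optimized the factor $\ell^4$ in the width or run experiments, so the system size at which the method overtakes dense linear algebra may be large. Theorem 1 concerns local potentials and does not cover Hartree–Fock exchange or arbitrary learned orbitals. The bounds for Laplacians and sweeps do not include backflow. For pair Jastrow factors, $\log\kappa$ can grow linearly in $N$ because of clumped configurations, and then our accuracy guarantee at quadratic cost is the pointwise bound (9). Finally, like earlier universality theorems, Theorem 3 does not bound the size of the networks needed for an interacting ground state.
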